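\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\tM}{\widetilde{\M}}
\newcommand{\oM}{\overline{\M}}
\newcommand{\alg}{\textsf{Shared-MatrixRL}}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\tr}{tr}

\title{A Short Regret Analysis for Sequential Tasks\\ with Shared Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

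\begin{document}
\maketitle

\begin{abstract}
A reinforcement learning agent that faces several related tasks can lower its regret by fitting their models together. Pacchiano, Nachum, Tripuraneni and Bartlett~\cite{pntb} studied $P$ episodic tasks whose $d$-dimensional transition models share a factor of rank $r$. They bounded the regret of their algorithm \alg{} by $\widetilde{\mathcal O}((Hd\sqrt{rP}+HP\sqrt{rd})\sqrt{NH})$ over $N$ episodes of horizon $H$. We give a short proof of this theorem from Hoeffding's lemma and Ville's inequality. One average over a ball replaces the covering and Bernstein arguments. One discounted telescoping sum replaces both the elliptical potential lemma and its lazy version. Our bound is at most the original one term by term, and it gives the stated rate for every $N$. It applies to the original confidence radius under the usual normalization. For large regularization we show that this radius must be corrected, and we prove the theorem with the correction.
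\end{abstract}

\section{Introduction}

In reinforcement learning (RL) an agent pays for what it learns about its environment with reward that it fails to collect. When several tasks depend on one representation, the agent should have to pay for that representation only once.

Pacchiano et al.~\cite{pntb} made this precise in the \textsf{MatrixRL} model of Yang and Wang~\cite{yangwang}. Their algorithm fits all tasks by one rank-constrained regression and plans optimistically over one joint confidence ellipsoid. The proof of their main result, \cite[Theorem~4.7]{pntb}, has two substantial parts. To validate the ellipsoid, it covers the set of factorizations, applies a time-uniform Bernstein inequality at each point of the cover, and transfers the result to the estimator. To handle a covariance matrix that is updated only between episodes, it compares that matrix with one updated at every step. This takes a determinant-ratio inequality, a count of the episodes where the comparison fails, a block-diagonal extension to several tasks, and the elliptical potential lemma.

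We replace each part by a direct calculation. For the ellipsoid (Lemma~\ref{lem:conf}), we average an exponential supermartingale over a ball of factorizations. Independent centered perturbations of two factors leave the mean of their product unchanged, so the noise term incurs no approximation error. For the regret (Lemma~\ref{lem:discount}), we unroll the Bellman recursion with the discount $1/(1+w)$, where $w$ is the squared uncertainty accumulated so far in the episode. The sum telescopes to a bound in terms of the increase of the log-determinant, and no within-episode covariance matrix is needed.

The shorter proof also gives a smaller bound (Section~\ref{sec:shared}). The additive term of order $H^2Pd\sqrt{\gamma_N}$ in~\cite{pntb}, where $\gamma_N$ is the radius of the ellipsoid, drops to order $HPd$. In Section~\ref{sec:original} we recover the original inequality with its constants, and we explain the one correction that its statement needs.

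\section{Related Work}

Regret bounds under a shared linear representation were obtained by Yang et al.~\cite{yanghu} for bandits and by Hu et al.~\cite{hu} for bandits and value-based RL. The analysis of~\cite{hu} is the closest to that of~\cite{pntb}. It combines the self-normalized inequality of~\cite{aps} with a net over subspaces. Other work treats different models, such as general representation classes~\cite{lu}, low-rank MDPs with unknown features~\cite{cheng} and low-rank rewards~\cite{guo}. We know of no other proof of the theorem of~\cite{pntb}.

Our confidence bound combines known ideas. Averaging a supermartingale over its parameter is the method of mixtures, used for linear bandits in~\cite{aps}. Comparing a convex body with a small copy of itself goes back to Blum and Kalai~\cite{blum}. Lee, Yun and Jun~\cite{lee} use this comparison, with a Lipschitz estimate, to build confidence sequences for generalized linear models. In place of a Lipschitz estimate we perturb the two factors independently, as in the PAC-Bayesian treatment of multilinear forms by Catoni and Giulini~\cite{catoni} and Zhivotovskiy~\cite{zhiv}. The quantity that we average is the offset process of Liang, Rakhlin and Sridharan~\cite{liang}.

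The closest precedent for our regret argument is due to Kakade et al.~\cite{kakade}. For control with Gaussian noise, they charge a whole episode to one log-determinant increment and use a stopping time in the simulation lemma. We borrow the episode-level accounting from them. Trajectories are also cut at a stopping time in horizon-free analyses such as~\cite{zhougu}, and Cassel and Rosenberg~\cite{cassel} shrink uncertain features inside their algorithm. Our discount is a smooth form of such a cut and appears only in the analysis. We have not seen Lemma~\ref{lem:discount} elsewhere.

\section{Preliminaries}\label{sec:prelim}

A task is an MDP with discrete state space $\mathcal S$, action space $\mathcal A$, horizon $H$, known rewards in $[0,1]$, and transitions
\[
\mathbb P(s'\mid s,a)=\phi(s,a)^\top\M_\star\psi(s').
\]
The features $\phi(s,a)\in\R^d$ and $\psi(s')\in\R^{d'}$ are known, and $\M_\star\in\R^{d\times d'}$ is unknown. We write $V_h^\pi$ for the value of a policy $\pi$ from stage $h$. Let $\Psi$ be the matrix with rows $\psi(s)^\top$, and let $\K_\psi=\Psi^\top\Psi$, which is taken to be invertible. Throughout we make the following assumptions, which are Assumption~3.1 and the first half of Assumption~3.3 in~\cite{pntb}.

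\begin{assumption}[Boundedness]\label{as:bounded}
The features obey $\|\phi(s,a)\|_2\le L_\phi$ and $\|\psi(s)\|_2\le L_\psi$. Each column of $\M_\star$ has norm at most $S$, so that $\|\M_\star\|_F\le G:=\sqrt{d'}S$.
\end{assumption}

\begin{assumption}[Feature Regularity]\label{as:regular}
Every $v\in\R^{\mathcal S}$ obeys $\|\Psi^\top v\|_2\le C_\psi\|v\|_\infty$.
\end{assumption}

A transition $(s,a,s')$ supplies the regression target $y=\K_\psi^{-1}\psi(s')$. By the definition of $\K_\psi$,
\begin{equation}\label{eq:target}
\E[y\mid s,a]=\M_\star^\top\phi(s,a),\qquad \|y\|_2\le\sigma:=\|\K_\psi^{-1}\|_{\mathrm{op}}L_\psi .
\end{equation}

The next lemma is deterministic. In its application, $g_h$ is the excess of an optimistic value over the true value of the policy, and $\zeta_h$ is the transition noise. We write $\|x\|_{\Sigma^{-1}}^2=x^\top\Sigma^{-1}x$.

\begin{lemma}[Discounting Lemma]\label{lem:discount}
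Let $\Sigma\succ0$, $x_1,\dots,x_H\in\R^d$ and $c\ge0$. Suppose that real numbers $g_h,\zeta_h$ satisfy $g_{H+1}=0$ and
\[
g_h\le\min\big\{H,\ c\|x_h\|_{\Sigma^{-1}}+g_{h+1}+\zeta_h\big\}\qquad\text{for all }h\in[H].
\]
Put $\rho_h=\big(1+\sum_{j\le h}\|x_j\|^2_{\Sigma^{-1}}\big)^{-1}$ and $\Gamma=\log\det\big(\Sigma+\sum_hx_hx_h^\top\big)-\log\det\Sigma$. Then
\[
g_1\le H\Gamma+c\sqrt{H\Gamma}+\sum_{h=1}^H\rho_h\zeta_h .
\]
\end{lemma}

\begin{proof}
We have $\rho_0=1$ and
\begin{equation}\label{eq:rho}
\rho_{h-1}-\rho_h=\rho_{h-1}\rho_h\|x_h\|^2_{\Sigma^{-1}}\ge\big(\rho_h\|x_h\|_{\Sigma^{-1}}\big)^2 .
\end{equation}
Weight the two upper bounds on $g_h$ by $\rho_{h-1}-\rho_h$ and $\rho_h$, and add them:
\[
\rho_{h-1}g_h-\rho_hg_{h+1}\le H(\rho_{h-1}-\rho_h)+c\rho_h\|x_h\|_{\Sigma^{-1}}+\rho_h\zeta_h .
\]
Sum over $h$. By Cauchy--Schwarz and~\eqref{eq:rho},
\[
g_1\le H(1-\rho_H)+c\sqrt{H(1-\rho_H)}+\sum_h\rho_h\zeta_h .
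\]
Finally, $X=\sum_h\Sigma^{-1/2}x_hx_h^\top\Sigma^{-1/2}$ has nonnegative eigenvalues, so
\[
1-\rho_H\le\log(1/\rho_H)=\log(1+\tr X)\le\log\det(\I+X)=\Gamma .\qedhere
\]
\end{proof}

\section{Shared Structure Model}\label{sec:shared}

There are now $P$ tasks as in Section~\ref{sec:prelim}, with rewards $r^{(p)}$, kernels $\mathbb P^{(p)}$ and matrices $\M_\star^{(p)}=\B_\star\A_\star^{(p)}$. The common factor $\B_\star\in\R^{d\times r}$ has orthonormal columns.\footnote{The proofs are unchanged if $\phi$ and $\psi$ depend on the task, provided the constants in Section~\ref{sec:prelim} are valid for all tasks.} In episode $n$ the learner sees initial states $s^{(p)}_{n,1}$, which may depend on the past, and then runs a policy $\pi_n^{(p)}$ in each task. With $\pi_\star^{(p)}$ optimal for task $p$, the shared regret is
\[
R_P(NH)=\sum_{n=1}^N\sum_{p=1}^P\Big(V_1^{\pi_\star^{(p)}}(s^{(p)}_{n,1})-V_1^{\pi_n^{(p)}}(s^{(p)}_{n,1})\Big).
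\]

\begin{theorem}[Informal; \cite{pntb}]
With high probability, \alg{} has shared regret $\widetilde{\mathcal O}\big((Hd\sqrt{rP}+HP\sqrt{rd})\sqrt{NH}\big)$, where the dependence on $d'$ is suppressed.
\end{theorem}

We index transitions by $t=(n,p,h)$ in lexicographic order, which is the order of play. Transition $t$ belongs to task $p(t)$ and consists of $(s_t,a_t,s'_t)$. Put $\phi_t=\phi(s_t,a_t)$ and $y_t=\K_\psi^{-1}\psi(s'_t)$. Let $\F_t$ be the history just before $s'_t$ is drawn, and let $\T_n$ be the set of transitions before episode $n$. For a tuple $\M=(\M^{(p)})_{p\in[P]}$, write $\|\M\|_F^2=\sum_p\|\M^{(p)}\|_F^2$. Fix $\lambda>0$ and $\delta\in(0,1)$, and define
\begin{gather*}
\Sigma_n^{(p)}=\lambda\I+\sum_{t\in\T_n:\,p(t)=p}\phi_t\phi_t^\top,\\
\|\M\|_n^2=\sum_p\big\|(\Sigma_n^{(p)})^{1/2}\M^{(p)}\big\|_F^2
=\lambda\|\M\|_F^2+\sum_{t\in\T_n}\big\|(\M^{(p(t))})^\top\phi_t\big\|_2^2 .
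\end{gather*}
The estimator $\tM_n=(\widetilde\B_n\widetilde\A_n^{(p)})_p$ of~\cite{pntb} minimizes
\begin{equation}\label{eq:ls}
\lambda\|\M\|_F^2+\sum_{t\in\T_n}\big\|y_t-(\M^{(p(t))})^\top\phi_t\big\|_2^2
\end{equation}
over all $\M=(\B\A^{(p)})_p$ with $\B^\top\B=\I_r$ and $\|\A^{(p)}\|_F\le G$. The factors have $D=dr+rd'P$ entries in total, and this number controls the error.

\begin{lemma}\label{lem:conf}
With probability at least $1-\delta$, for all $n\ge1$,
\[
\|\tM_n-\M_\star\|_n^2\le\gamma_n^\circ:=4\sigma^2D\log(4nH)+8\sigma^2\log\frac1\delta+PG^2(9L_\phi^2+4\lambda).
\]
\end{lemma}

We prove this in Appendix~\ref{app:conf}. Algorithm~\ref{alg:shared} is the algorithm of~\cite{pntb}, with the radii $\gamma_n$ displayed as an input. It assigns to a tuple $\M$ the values $V^{(p)}_{H+1}(\cdot\,;\M)=0$ and
\begin{align*}
Q_h^{(p)}(s,a;\M)&=r^{(p)}(s,a)+\phi(s,a)^\top\M^{(p)}\Psi^\top V_{h+1}^{(p)}(\cdot\,;\M),\\
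V_h^{(p)}(s;\M)&=\Pi_{[0,H]}\Big[\max_aQ_h^{(p)}(s,a;\M)\Big],
\end{align*}
where $\Pi_{[0,H]}$ clips to $[0,H]$. As in~\cite{pntb}, maxima are taken to be attained. Ties are broken by any measurable rule.

\begin{algorithm}[ht]
\caption{\alg{}~\cite{pntb}.}\label{alg:shared}
\begin{algorithmic}[1]
\For{$n=1,2,\dots$}
\State Compute $\tM_n$ from~\eqref{eq:ls} and observe the initial states $s^{(p)}_{n,1}$.
\State Choose $\oM_n$ to maximize $\sum_pV_1^{(p)}(s^{(p)}_{n,1};\M)$ over all tuples with $\|\M-\tM_n\|_n^2\le\gamma_n$.
\State In each task $p$, run the policy $\pi_n^{(p)}$ that plays $\argmax_aQ_h^{(p)}(s,a;\oM_n)$ at stage $h$.
\EndFor
\end{algorithmic}
\end{algorithm}

The usual one-step Bellman estimate puts each trajectory in the form that Lemma~\ref{lem:discount} requires. Define
\[
g^{(p)}_{n,h}=\Big(V_h^{(p)}(\cdot\,;\oM_n)-V_h^{\pi_n^{(p)}}\Big)_+,\qquad
e_{n,p}=\big\|(\Sigma_n^{(p)})^{1/2}(\oM_n^{(p)}-\M_\star^{(p)})\big\|_F .
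\]
The functions $g^{(p)}_{n,h}$ take values in $[0,H]$, and $g^{(p)}_{n,H+1}=0$. For $t=(n,p,h)$, put
\[
\zeta_t=\E\big[g^{(p)}_{n,h+1}(s'_t)\mid\F_t\big]-g^{(p)}_{n,h+1}(s'_t).
\]

\begin{lemma}\label{lem:bellman}
For every $t=(n,p,h)$,
\[
g^{(p)}_{n,h}(s_t)\le C_\psi He_{n,p}\|\phi_t\|_{(\Sigma_n^{(p)})^{-1}}+g^{(p)}_{n,h+1}(s'_t)+\zeta_t .
\]
\end{lemma}

\begin{proof}
Drop $n$ and $p$, and let $Q_h,V_h$ be the values under $\oM$. By the Bellman equation for $\pi$ and Assumption~\ref{as:regular},
\begin{align*}
Q_h(s_t,a_t)-V_h^\pi(s_t)
&=\phi_t^\top(\oM-\M_\star)\Psi^\top V_{h+1}+\E\big[(V_{h+1}-V_{h+1}^\pi)(s'_t)\mid\F_t\big]\\
&\le C_\psi He\|\phi_t\|_{\Sigma^{-1}}+\E\big[g_{h+1}(s'_t)\mid\F_t\big].
\end{align*}
The last line is nonnegative. It therefore bounds $g_h(s_t)$ too, because $V_h(s_t)\le\max\{Q_h(s_t,a_t),0\}$ and $V_h^\pi\ge0$.
\end{proof}

These three lemmas and Cauchy--Schwarz give the regret bound. Write $\ell=\log\big(1+\frac{NHL_\phi^2}{\lambda d}\big)$.

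\begin{theorem}\label{thm:main}
Run \alg{} with any $\lambda>0$ and any nondecreasing radii $\gamma_n\ge\gamma_n^\circ$. For each $N\ge1$, with probability at least $1-2\delta$,
\begin{equation}\label{eq:main}
R_P(NH)\le H\sqrt{\tfrac12NHP\log\tfrac1\delta}+HPd\,\ell+2C_\psi H\sqrt{\gamma_NNHPd\,\ell}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The middle term can always be absorbed into the last. Indeed, transition probabilities sum to one, so $1=\phi(s,a)^\top\M_\star^{(p)}\Psi^\top\mathbf 1\le L_\phi GC_\psi$. Since $\gamma_N\ge PG^2L_\phi^2$, this gives
\begin{equation}\label{eq:scale}
C_\psi^2\gamma_N\ge P .
\end{equation}

\begin{corollary}\label{cor:rate}
On the event of Theorem~\ref{thm:main},
\[
R_P(NH)\le H\sqrt{\tfrac12NHP\log\tfrac1\delta}+3C_\psi H\sqrt{\gamma_NNHPd\,\ell}.
\]
For $\gamma_n=\gamma_n^\circ$ and constant $\sigma,S,L_\phi,C_\psi,\lambda$, this is $\widetilde{\mathcal O}\big((Hd\sqrt{rP}+HP\sqrt{rdd'})\sqrt{NH}\big)$.
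\end{corollary}

\begin{proof}
Since $R_P(NH)\le NHP$, the middle term of~\eqref{eq:main} may be replaced by $HP\min\{N,d\ell\}\le HP\sqrt{Nd\ell}$. By~\eqref{eq:scale}, this is at most $C_\psi H\sqrt{\gamma_NNPd\ell}$. The rate follows from $\gamma_N^\circ=\widetilde{\mathcal O}(dr+rd'P)$.
\end{proof}

This is the rate of \cite[Corollary~4.8]{pntb}, with the dependence on $d'$ written out. It holds for every $N$. In the original bound~\eqref{eq:original} below, the additive term is of lower order only once $N\gtrsim HPd$.

\section{Recovering the Original Guarantee}\label{sec:original}

Put $\kappa=1+L_\phi^2/\sqrt\lambda$. Theorem~4.7 of~\cite{pntb} asserts that, with probability at least $1-2\delta$,
\begin{equation}\label{eq:original}
R_P(NH)\le H\sqrt{NHP\log\frac{6\log NH}{\delta}}+4C_\psi H^2dP\kappa\ell\sqrt{\gamma_N}+2C_\psi H\sqrt{\gamma_NNHPd\,\kappa\ell}.
\end{equation}
We take $NH\ge2$, so that the first term is defined. With $R=\sigma+SL_\phi$ and $b=2Rd'SL_\psi$, the radius used there is\footnote{The statement of \cite[Lemma~4.3]{pntb} writes $\beta'_n$ for the quantity that its proof calls $\beta'_{nH}$.}
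\begin{align*}
\gamma_n^{\mathrm{orig}}&=2\beta'_{nH}+2\lambda PG,\\
\beta'_{nH}&=1+L_\phi S+\frac{b^2}{2R^2}
+(12R^2+b)\Big(2\log\log(2nHP)+3+\log\frac1\delta+D\log(10RSL_\phi nHP)\Big).
\end{align*}

\begin{corollary}\label{cor:original}
Inequality~\eqref{eq:original} holds with probability at least $1-2\delta$ for all radii allowed in Theorem~\ref{thm:main}. These include:
\begin{enumerate}
\item $\gamma_n=\gamma_n^{\mathrm{orig}}$, if $RSL_\phi\ge1$ and $\lambda\le11rL_\phi^2$;
\item $\gamma_n=2\beta'_{nH}+4\lambda PG^2$, if $RSL_\phi\ge1$, for every $\lambda>0$;
\item $\gamma_n=\max\{\gamma_n^{\mathrm{orig}},\gamma_n^\circ\}$, for all values of the parameters.
\end{enumerate}
\end{corollary}

\begin{proof}
Each term of~\eqref{eq:main} is at most the matching term of~\eqref{eq:original}, because $6\log NH\ge1$, $\kappa\ge1$, and $C_\psi\sqrt{\gamma_N}\ge1$ by~\eqref{eq:scale}. All three sequences are nondecreasing, so Case~3 is immediate. Suppose that $RSL_\phi\ge1$. Using $2\log\log2+3>0$, $D\ge rd'P$ and $24\log10>55$, we get
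\begin{align*}
2\beta'_{nH}&\ge24(\sigma^2+S^2L_\phi^2)\Big(D\log(10nH)+\log\frac1\delta\Big)\\
&\ge4\sigma^2D\log(4nH)+8\sigma^2\log\frac1\delta+55rPG^2L_\phi^2 .
\end{align*}
This gives Case~2. It also gives Case~1, where $9L_\phi^2+4\lambda\le53rL_\phi^2$.
\end{proof}

Case~1 is the original theorem with nothing altered. It covers the initialization $\lambda=1$ of \cite[Algorithm~2]{pntb} whenever the upper bounds $S$ and $L_\phi$ are chosen to be at least one, as they always can be. Inequality~\eqref{eq:original} also holds for all $N$ simultaneously (Appendix~\ref{app:anytime}).

Neither condition in Case~1 can simply be deleted. Without the first, $\gamma_1^{\mathrm{orig}}$ can be negative, and then the algorithm is undefined. Without the second, \eqref{eq:original} can fail with probability one. The cause is that the proof of \cite[Lemma~4.3]{pntb} bounds $\|\A_\star^{(p)}\|_F^2$ by $G$ in place of $G^2$. Appendix~\ref{app:example} gives both examples, and Cases~2 and~3 supply the corrected statement.

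\section{Conclusion}

The regret bound for \alg{} follows from one average over factorizations and one discounted sum along each trajectory. The shared structure enters only through the dimension $D$ in a ratio of volumes. The discounting lemma uses only bounded values and an elliptical bound on the Bellman error, so it may shorten other analyses of episodic linear models. We have not revisited the computational results of~\cite{pntb}, and the algorithm still needs to see all initial states before it plans.

\appendix

\section{Proofs of Section~\ref{sec:shared}}

\subsection{Proof of Lemma~\ref{lem:conf}}\label{app:conf}

Let $\Theta\subset\R^D$ be the set of all $\theta=(\B,\A^{(1)},\dots,\A^{(P)})$ with $\|\B\|_{\mathrm{op}}\le1$ and $\|\A^{(p)}\|_F\le G$ for every $p$. It is a product of balls centered at zero. For $\theta\in\R^D$ and a transition $t$ of task $p$, put
\[
\xi_t=y_t-(\M_\star^{(p)})^\top\phi_t,\qquad u_t(\theta)=(\B\A^{(p)}-\M_\star^{(p)})^\top\phi_t,
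\]
and define
\[
F_n(\theta)=\sum_{t\in\T_n}\Big(4\langle\xi_t,u_t(\theta)\rangle-\|u_t(\theta)\|_2^2\Big).
\]

\paragraph{Reduction to $F_n$.}
Let $\tilde\theta_n\in\Theta$ be the factorization of $\tM_n$. The objective~\eqref{eq:ls} is no larger at $\tM_n$ than at $\M_\star$. Expanding the squares and multiplying by two gives
\[
\sum_{t\in\T_n}\|u_t(\tilde\theta_n)\|_2^2+2\lambda\|\tM_n\|_F^2\le F_n(\tilde\theta_n)+2\lambda\|\M_\star\|_F^2 .
\]
Since $\|\tM_n-\M_\star\|_F^2\le2\|\tM_n\|_F^2+2\|\M_\star\|_F^2$, it follows that
\begin{equation}\label{eq:basic}
\|\tM_n-\M_\star\|_n^2\le F_n(\tilde\theta_n)+4\lambda PG^2 .
\end{equation}

\paragraph{Averaging.}
Fix $\theta$. By~\eqref{eq:target}, given $\F_t$ the variable $4\langle\xi_t,u_t(\theta)\rangle$ is centered and lies in an interval of length $8\sigma\|u_t(\theta)\|_2$. Lemma~\ref{lem:tools}(a) with $\eta=1/(8\sigma^2)$ shows that $e^{F_n(\theta)/(8\sigma^2)}$ is a supermartingale in $n$ that starts at one. By Tonelli's theorem, so is its uniform average over $\theta\in2\Theta$. By Ville's inequality, with probability at least $1-\delta$ this average is at most $1/\delta$ for all $n$.

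Fix an outcome in this event and an episode $n$, and set $\varepsilon=(nH)^{-1/2}\le1$. The set $\tilde\theta_n+\varepsilon\Theta$ lies in $2\Theta$ and fills a fraction $(\varepsilon/2)^D=(4nH)^{-D/2}$ of its volume. Let $\E'$ denote the uniform average over $\theta$ in this smaller set, with the data held fixed. Then $\E'e^{F_n(\theta)/(8\sigma^2)}\le(4nH)^{D/2}/\delta$, and Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\E'F_n(\theta)\le4\sigma^2D\log(4nH)+8\sigma^2\log\frac1\delta .
\end{equation}

\paragraph{Evaluating the average.}
Under $\E'$ we have $\B=\widetilde\B_n+\varepsilon\mathbf U$ and $\A^{(p)}=\widetilde\A_n^{(p)}+\varepsilon\mathbf W^{(p)}$, where $(\mathbf U,\mathbf W^{(1)},\dots,\mathbf W^{(P)})$ is uniform on $\Theta$. These components are independent and centered. Hence, with $p=p(t)$, the vector
\[
v_t=u_t(\theta)-u_t(\tilde\theta_n)=\big(\varepsilon\mathbf U\widetilde\A_n^{(p)}+\varepsilon\widetilde\B_n\mathbf W^{(p)}+\varepsilon^2\mathbf U\mathbf W^{(p)}\big)^\top\phi_t
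\]
has mean zero and norm at most $3\varepsilon GL_\phi$. The terms of $F_n(\theta)$ that are linear in $v_t$ average to zero. As $|\T_n|\le nHP$, we obtain
\begin{equation}\label{eq:variance}
F_n(\tilde\theta_n)=\E'F_n(\theta)+\sum_{t\in\T_n}\E'\|v_t\|_2^2\le\E'F_n(\theta)+9PG^2L_\phi^2 .
\end{equation}
Combining~\eqref{eq:basic}, \eqref{eq:variance} and~\eqref{eq:jensen} proves the lemma.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Work on the event of Lemma~\ref{lem:conf}. Both $\M_\star$ and $\oM_n$ lie in the ellipsoid of episode $n$. Hence, for $n\le N$,
\begin{equation}\label{eq:errors}
\sum_pe_{n,p}^2=\|\oM_n-\M_\star\|_n^2\le4\gamma_N .
\end{equation}
Let $\Gamma_{n,p}=\log\det\Sigma^{(p)}_{n+1}-\log\det\Sigma_n^{(p)}$. Telescoping, and then applying the AM--GM inequality to the eigenvalues, gives
\begin{equation}\label{eq:gains}
\sum_{n\le N}\sum_p\Gamma_{n,p}=\sum_p\log\det\big(\Sigma_{N+1}^{(p)}/\lambda\big)\le\sum_pd\log\frac{\tr\Sigma^{(p)}_{N+1}}{\lambda d}\le Pd\,\ell .
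\end{equation}

Under $\M_\star$ the clipping is inactive, so $V_1^{(p)}(\cdot\,;\M_\star)$ is the optimal value of task $p$. By the choice of $\oM_n$, the regret of episode $n$ is therefore at most $\sum_pg^{(p)}_{n,1}(s^{(p)}_{n,1})$. By Lemma~\ref{lem:bellman}, we may apply Lemma~\ref{lem:discount} to each trajectory $(n,p)$, with $\Sigma=\Sigma_n^{(p)}$ and $c=C_\psi He_{n,p}$. Write $\rho_t$ for the resulting discounts, and put $Z_N=\sum_{t\in\T_{N+1}}\rho_t\zeta_t$. Then
\begin{align}
R_P(NH)&\le Z_N+\sum_{n\le N}\sum_p\Big(H\Gamma_{n,p}+C_\psi He_{n,p}\sqrt{H\Gamma_{n,p}}\Big)\notag\\
&\le Z_N+HPd\,\ell+2C_\psi H\sqrt{\gamma_NNHPd\,\ell},\label{eq:pathwise}
\end{align}
by Cauchy--Schwarz, \eqref{eq:errors} and~\eqref{eq:gains}.

It remains to bound $Z_N$, which we do without conditioning on the event above. For $t=(n,p,h)$, the discount $\rho_t\in(0,1]$ and the function $g^{(p)}_{n,h+1}$ are both $\F_t$-measurable. So, given $\F_t$, the variable $\rho_t\zeta_t/H$ is centered and lies in an interval of length one. Inequality~\eqref{eq:linear} with $T=NHP$ and $\eta=\sqrt{8\log(1/\delta)/T}$ gives $Z_N\le H\sqrt{\frac12NHP\log\frac1\delta}$ with probability at least $1-\delta$. A union bound over the two events completes the proof.\qed

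\section{Proofs of Section~\ref{sec:original}}

This appendix justifies the remarks after Corollary~\ref{cor:original}. The theorem and its corollaries do not depend on it.

\subsection{Uniformity in $N$}\label{app:anytime}

On the event of Lemma~\ref{lem:conf}, inequality~\eqref{eq:pathwise} holds for all $N$. So only $Z_N$ needs attention, and a standard peeling argument suffices. For $k\ge1$, apply~\eqref{eq:linear} with $\delta_k=\delta/(3k^{3/2})$ and $\eta_k=\sqrt{8\log(1/\delta_k)/T_k}$, where $T_k=3^{2k-1}P$. The total failure probability is at most $\sum_k\delta_k\le\delta$.

Given $N$ with $NH\ge2$, choose $k$ with $9^{k-1}\le NH<9^k$, and put $T=NHP$. Then $T/T_k\in[1/3,3]$ and $k\le2\log NH$. Therefore
\[
\frac{Z_N}{H}\le\sqrt{\frac T8\log\frac1{\delta_k}}\left(\sqrt{\frac T{T_k}}+\sqrt{\frac{T_k}T}\right)
\le\sqrt{\frac{2T}3\log\frac{3k^{3/2}}\delta}
\le\sqrt{T\log\frac{3k}\delta}
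\le\sqrt{T\log\frac{6\log NH}\delta}.
\]
This gives the first term of~\eqref{eq:original}.

\subsection{The Original Radius Needs a Restriction}\label{app:example}

\paragraph{Small $RSL_\phi$.}
In any instance, multiply $\psi$ by a large constant and divide $\M_\star$ by it. The MDPs are unchanged, while $R$ and $S$ are divided by that constant, so we can arrange that $10RSL_\phi HP<1$. The coefficient of $D$ in $\gamma_1^{\mathrm{orig}}$ is then negative. Padding $\phi$ and $\B_\star$ with zeros increases $d$ and no other parameter. For large $d$ we get $\gamma_1^{\mathrm{orig}}<0$.

\paragraph{Large $\lambda/L_\phi^2$.}
Take $P=1$, $H=d=d'=r=2$, $\lambda=1$, $\delta=1/4$ and $N=1000$. For an integer $m$, let $\mathcal S=\{1,2\}\times[m]$ and $\mathcal A=\{1,2\}$. With $\mathbf e_1,\mathbf e_2$ the standard basis of $\R^2$, set
\[
\phi(s,a)=\mathbf e_a/m,\qquad\psi((i,j))=\mathbf e_i/m,\qquad\M_\star=m\I .
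\]
Action $a$ leads to a uniformly random state of the group $\{a\}\times[m]$. In group~2 the reward is $1$. In group~1 it is $1/4$ for action~1 and $0$ for action~2. Every episode starts in group~1. The optimal value is $1$, and a policy that begins with action~1 has value at most $1/2$.

The assumptions hold with $L_\phi=L_\psi=1/m$, $S=m$ and $C_\psi=\sqrt2$. Since $\K_\psi=\I/m$, we have $\sigma=1$, $R=2$, $b=8$ and $RSL_\phi=2$. Thus $\beta'_{nH}$ does not depend on $m$, and $\gamma_N^{\mathrm{orig}}=O(m)$ as $m\to\infty$.

Comparison with the zero matrix in~\eqref{eq:ls} gives $\|\tM_n\|_F^2\le2N$ for $n\le N$. Also $\|\oM_n-\tM_n\|_F^2\le\gamma_N^{\mathrm{orig}}$, so $\|\oM_n\|_F=O(\sqrt m)$. Each optimistic $Q$-value is therefore within $L_\phi\|\oM_n\|_FC_\psi H=O(m^{-1/2})$ of the immediate reward. For large $m$ the algorithm begins every episode with action~1, and its regret is at least $500$ on every run.

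On the other hand, $\ell\le N/m^2$ and $\kappa\le2$, so the last two terms of~\eqref{eq:original} tend to zero. The first term is $2\sqrt{2000\log(24\log2000)}<205$. Hence~\eqref{eq:original} fails with probability one for large $m$.

\section{Supporting Technical Lemmas}

We use two classical probabilistic facts.

\begin{lemma}\label{lem:tools}
\leavevmode
\begin{enumerate}
\item[(a)] \textup{(Hoeffding's lemma~\cite{hoeffding}.)} Let $X_t$ be $\F_{t+1}$-measurable. Suppose that, given $\F_t$, it has mean zero and lies in an $\F_t$-measurable interval of length $c_t$. Then $\E[e^{\eta X_t}\mid\F_t]\le e^{\eta^2c_t^2/8}$ for every $\eta>0$. Consequently, $\exp\sum_{t\le T}(\eta X_t-\eta^2c_t^2/8)$ is a supermartingale in $T$.
\item[(b)] \textup{(Ville's inequality~\cite{ville}.)} With probability at least $1-\delta$, a nonnegative supermartingale that starts at one never exceeds $1/\delta$.
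\end{enumerate}
\end{lemma}

In particular, if $c_t=1$ for all $t$, then for each $\eta>0$, with probability at least $1-\delta$,
\begin{equation}\label{eq:linear}
\sum_{t\le T}X_t\le\frac{\eta T}8+\frac{\log(1/\delta)}\eta\qquad\text{for all }T\ge1 .
\end{equation}

\end{document}
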